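# Consistency of portfolio estimators: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio computed from estimated moments should approach the true Markowitz portfolio as the sample grows. Schöttle and Werner stated this for classical, robust and resampled portfolios. We derive all three cases, for compact convex constraints and consistent inputs, from one compactness observation and one line of inequalities each. The limit is the true optimal portfolio, or the set of such portfolios if there are several. For resampling we assume that the estimator used inside the procedure remains consistent along parameter sequences tending to the true parameter. We verify this for all inner estimators named by Schöttle and Werner. Under their general hypotheses alone, we show that the resampling statement holds outside a meagre set of parameters but can fail at an individual parameter.

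**Keywords:** portfolio optimization, consistency, robust counterpart, resampling

**AMS subject classification:** 62F12, 62F40, 62P05, 90C31

## 1 Introduction

An optimal portfolio computed from historical data is an estimator of the portfolio that would be chosen if the market were known. Schöttle and Werner [12] study three such estimators: the Markowitz plug-in portfolio, its robust counterpart in the sense of Ben-Tal and Nemirovski [1], and an extension of Michaud's resampled portfolio [8]. Their main result, Theorems 3.7, 4.9 and 5.6 in [12], says that all three are strongly consistent. This paper gives a shorter, self-contained proof.

Our Theorems 3.5 and 4.3 contain the classical and robust statements at full strength. The resampling statement cannot be proved exactly as printed, because Example 5.5 satisfies its hypotheses and violates its conclusion. Theorem 5.3 proves it when the inner estimator is consistent along parameter sequences tending to the true parameter. By Proposition 5.4 this is no restriction for the inner estimators named in [12]. For any other inner estimator admitted there, it excludes at most a meagre set of true parameters.

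As to earlier work, the asymptotic study of Markowitz portfolios goes back to Jobson and Korkie [7]. The proofs in [12] establish continuity of the optimal portfolio in its inputs. They use a semicontinuity theorem for set-valued maps, uniqueness of the perturbed solutions, Hausdorff continuity of the robust objective and weak convergence of bootstrap distributions. Schöttle [11] studies stability for parametric conic programs and their robust counterparts. Werner [15] obtains consistency for more general robust problems by first showing that they inherit well-posedness. A second route goes through uniform convergence of the objectives, as in Shapiro, Dentcheva and Ruszczyński [13, Chapter 5]. Hu [6] follows it for sample mean-variance problems, and Moresco, Righi and Pesenti [9, Example 3.10] for perturbed worst-case problems.

The tools used here are classical. Lemma 3.4 is the compactness step familiar from Wald's consistency proof [14] and Berge's maximum theorem [3]. Conditions along moving parameters are standard in bootstrap theory, and our counterexample adapts Hodges' superefficient estimator; see Beran [2]. Exceptional sets of the first category appear for the bootstrap in Putter and van Zwet [10], and Proposition 5.4(b) uses the usual Osgood–Baire argument.

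The paper makes three contributions. First, the robust case is settled by evaluating the robust portfolio in one arbitrary scenario. The limit of the robust objective is then needed at a single portfolio only, so no stability theory, uniform convergence or uniqueness of perturbed solutions is required. Second, the resampled case is reduced to the classical one by Jensen's inequality, without characteristic functions or an interchange of limits. Third, the hypothesis of the resampling theorem is corrected.

Section 2 fixes the setting. Sections 3, 4 and 5 treat the classical, robust and resampled portfolios in turn, each beginning with the model and then proving consistency.

## 2 Mathematical framework

### 2.1 Market setting

Let $\Theta$ be the set of pairs $\theta=(r,C)$ with $r\in\mathbb R^n$ and $C$ a symmetric positive semidefinite $n\times n$ matrix. Let $\Theta^\circ$ be the open subset on which $C$ is positive definite. Euclidean norms are denoted by $|\cdot|$.

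**Assumption 2.1.** *The $n$ asset returns have mean $\mu$ and covariance matrix $\Sigma$, with $\theta_0:=(\mu,\Sigma)\in\Theta^\circ$.*

In [12] the historical returns $R_1,R_2,\dots$ are also i.i.d. and elliptical. We do not need this, since the data enter only through estimators assumed to be consistent.

### 2.2 Estimators for market parameters

**Definition 2.2.** *A $\Theta$-valued estimator $\hat\theta_S=(\hat\mu_S,\hat\Sigma_S)$, computed from $R_1,\dots,R_S$, is* consistent *if $\hat\theta_S\to\theta_0$ almost surely as $S\to\infty$.*

In Section 5 we refer to the sample mean $\bar R_S$, the sample covariance $\frac1S\sum_s(R_s-\bar R_S)(R_s-\bar R_S)^T$, and *L-estimates* of the mean. An L-estimate applies to each coordinate of the sample a map
$$t(y_1,\dots,y_S)=\sum_{s=1}^S c_{S,s}\,y_{(s)},\qquad \sum_{s=1}^S c_{S,s}=1,$$
where $y_{(1)}\le\dots\le y_{(S)}$ are the ordered values and the weights are deterministic. The mean, median, quartile estimator and trimmed mean of [12] have this form. Clearly
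$$t(a+by_1,\dots,a+by_S)=a+b\,t(y_1,\dots,y_S)\qquad(a\in\mathbb R,\ b\ge0).\tag{2.1}$$

## 3 Mean-variance optimization and portfolio estimators

We introduce the classical problem and the one lemma on which all three proofs rest.

### 3.1 The classical problem

Fix $\lambda\in[0,1]$ and a non-empty compact convex set $X\subset\{x\in\mathbb R^n: x^T\mathbf 1=1\}$ of feasible portfolios. This includes the polytopes of [12].

**Definition 3.1.** *The mean-variance objective is*
$$f(x,\theta):=(1-\lambda)\sqrt{x^TCx}-\lambda\,x^Tr,\qquad\theta=(r,C).$$
*For each $\theta\in\Theta$, let $x_{cl}(\theta)$ be any minimizer of $f(\cdot,\theta)$ on $X$. Let $X^*$ be the set of all minimizers for $\theta_0$, fix $x^*\in X^*$, and put $d(x):=\operatorname{dist}(x,X^*)$.*

The function $f$ is jointly continuous, and convex in $x$. Hence $X^*$ is non-empty, compact and convex, and $d$ is continuous, convex and bounded on $X$.

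**Definition 3.2.** *A portfolio estimator $x_S$ is* consistent *if $d(x_S)\to0$ almost surely.*

**Remark 3.3.** If the true optimal portfolio is unique, this means $x_S\to x^*$ almost surely, which is the conclusion in [12].

Uniqueness always holds for $\lambda<1$. Distinct points of $X$ are linearly independent, so the triangle inequality for the norm $\sqrt{x^T\Sigma x}$ is strict for them. The midpoint of two minimizers would therefore be better than both.

For $\lambda=1$, uniqueness is inferred in [12, Remark 3.3] from $\mu$ having a unique largest component. This is valid on the long-only simplex, but not under general constraints: take $\mu=(2,1,1)^T$, $x\ge0$ and $x_1\le\frac12$. Definition 3.2 covers such cases as well.

### 3.2 Classical portfolio estimators

**Lemma 3.4.** *Let $\theta_S\to\theta_0$, and let $x_S\in X$ satisfy $\limsup_S f(x_S,\theta_S)\le f(x^*,\theta_0)$. Then $d(x_S)\to0$.*

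*Proof.* By continuity, every cluster point $y$ of $(x_S)$ satisfies $f(y,\theta_0)\le f(x^*,\theta_0)$ and so lies in $X^*$. Since $X$ is compact, $d(x_S)\to0$. □

**Theorem 3.5.** *We have $d(x_{cl}(\theta))\to0$ as $\theta\to\theta_0$. In particular, $x_{cl}(\hat\theta_S)$ is consistent whenever $\hat\theta_S$ is.*

*Proof.* If $\theta_S\to\theta_0$, then
$$f(x_{cl}(\theta_S),\theta_S)\le f(x^*,\theta_S)\to f(x^*,\theta_0),$$
and Lemma 3.4 applies. □

## 4 Robustification of the classical approach

The robust counterpart replaces the point estimate by a set of scenarios and optimizes against the worst of them.

### 4.1 Robust counterparts and uncertainty sets

**Definition 4.1.** *For a non-empty set $\mathcal U\subset\Theta$, let $x_{rob}(\mathcal U)$ be any minimizer on $X$ of $x\mapsto\sup_{\theta\in\mathcal U}f(x,\theta)$.*

A minimizer exists because a supremum of continuous functions is lower semicontinuous.

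**Definition 4.2.** *Non-empty data-dependent sets $\mathcal U_S\subset\Theta$ are* consistent *if $\sup_{\theta\in\mathcal U_S}|\theta-\theta_0|\to0$ almost surely.*

This supremum is the Hausdorff distance between $\mathcal U_S$ and $\{\theta_0\}$, so the notion is that of [12, Definition 4.2].

### 4.2 Robust portfolio estimators

**Theorem 4.3.** *If $\mathcal U_S$ is consistent, then $x_S:=x_{rob}(\mathcal U_S)$ is consistent.*

*Proof.* Fix an outcome for which the convergence in Definition 4.2 holds, and pick any $\theta_S\in\mathcal U_S$. Then $\theta_S\to\theta_0$, and
$$f(x_S,\theta_S)\le\sup_{\theta\in\mathcal U_S}f(x_S,\theta)\le\sup_{\theta\in\mathcal U_S}f(x^*,\theta)\to f(x^*,\theta_0)$$
by optimality of $x_S$ and continuity of $f(x^*,\cdot)$ at $\theta_0$. Apply Lemma 3.4. □

The sets $\mathcal U_S$ need not be closed or convex, and they need not contain $\theta_0$.

## 5 Estimators via resampling

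Resampling simulates returns from the fitted model, estimates the parameters again, and averages the resulting classical portfolios.

### 5.1 The resampling procedure

Let $Z_1,Z_2,\dots$ be i.i.d. vectors in $\mathbb R^n$ with a fixed rotation-invariant law and covariance $I$. They live on a probability space separate from the data, with probability $\tilde{\mathbf P}$ and expectation $\tilde{\mathbf E}$. If $\hat\psi$ is their characteristic generator, then $r+C^{1/2}Z_s$ has the elliptical resampling law $\mathcal E(r,C,\hat\psi)$ of [12]. For the average below to be defined, we take $x_{cl}$ to be Borel measurable.[^1]

**Definition 5.1.** *An* inner estimator *is a sequence of Borel maps $T_S:(\mathbb R^n)^S\to\Theta$. For $\theta=(r,C)$, the bootstrapped parameter and the resampled portfolio are*
$$\tilde\theta_S(\theta):=T_S\big(r+C^{1/2}Z_1,\dots,r+C^{1/2}Z_S\big),\qquad x_{re,S}(\theta):=\tilde{\mathbf E}\,x_{cl}\big(\tilde\theta_S(\theta)\big).$$

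### 5.2 Resampled portfolio estimators

The procedure is run at $\theta=\hat\theta_S$, which changes with $S$. The inner estimator should therefore be consistent in the following sense.

**Assumption 5.2.** *For every deterministic sequence $\theta_S\to\theta_0$, we have $\tilde\theta_S(\theta_S)\to\theta_0$ in $\tilde{\mathbf P}$-probability.*

**Theorem 5.3.** *Under Assumption 5.2, $x_{re,S}(\hat\theta_S)$ is consistent whenever $\hat\theta_S$ is.*

*Proof.* Fix an outcome of the data with $\hat\theta_S\to\theta_0$, so that $\tilde\theta_S(\hat\theta_S)\to\theta_0$ in $\tilde{\mathbf P}$-probability. The function $d\circ x_{cl}$ is bounded and, by Theorem 3.5, tends to $0$ at $\theta_0$. Jensen's inequality and bounded convergence give
$$d\big(x_{re,S}(\hat\theta_S)\big)\le\tilde{\mathbf E}\,d\big(x_{cl}(\tilde\theta_S(\hat\theta_S))\big)\to0.\qquad\square$$

### 5.3 Choice of the inner estimator

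Call $T_S$ *admissible* if each $T_S$ is continuous and $\tilde\theta_S(\theta)\to\theta$ almost surely for each fixed $\theta\in\Theta^\circ$. These are the requirements of [12, Definition 5.1]. The instances named there are L-estimates combined with the sample covariance. They include Michaud's original choice of sample mean and sample covariance.

**Proposition 5.4.** *Let $T_S$ be admissible.*

*(a) If $T_S$ consists of an L-estimate and the sample covariance, then Assumption 5.2 holds for every $\theta_0\in\Theta^\circ$.*

*(b) In general, Assumption 5.2 holds for every $\theta_0\in\Theta^\circ$ outside a meagre set, that is, a countable union of nowhere dense sets. This set depends only on $(T_S)$ and the law of $Z_1$.*

*Proof.* (a) Write $\tilde\theta_S=(\tilde r_S,\tilde C_S)$. The $i$-th row of $C^{1/2}$ has length $\sqrt{C_{ii}}$. By rotation invariance, the i.i.d. variables $(C^{1/2}Z_s)_i$ have the law of $\sqrt{C_{ii}}\,Z_{s,i}$. Thus (2.1) and the formula for the sample covariance give
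$$\tilde r_{S,i}(\theta)\overset{\text{law}}{=}r_i+\sqrt{C_{ii}}\;\tilde r_{S,i}(0,I),\qquad \tilde C_S(\theta)=C^{1/2}\,\tilde C_S(0,I)\,C^{1/2}.$$
Since $\tilde\theta_S(0,I)\to(0,I)$ almost surely, the right-hand sides tend almost surely to $\mu_i$ and $\Sigma$ along any $\theta_S\to\theta_0$. So each component of $\tilde\theta_S(\theta_S)$ converges in probability to that of $\theta_0$.

(b) By bounded convergence, the functions $g_S(\theta):=\tilde{\mathbf E}\min\{1,|\tilde\theta_S(\theta)-\theta|\}$ are continuous on $\Theta^\circ$ and tend to $0$ pointwise. For each integer $j\ge1$, the relatively closed sets
$$F_{j,N}:=\{\theta\in\Theta^\circ: g_S(\theta)\le 1/j\text{ for all }S\ge N\},\qquad N\ge1,$$
therefore cover $\Theta^\circ$. The boundary of a closed set is nowhere dense, so the union $M$ of the relative boundaries of all $F_{j,N}$ is meagre. If $\theta_0\notin M$, then for every $j$ it is an interior point of some $F_{j,N}$. Hence $\theta_S\to\theta_0$ implies $g_S(\theta_S)\to0$, which gives Assumption 5.2. □

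The next example shows that admissibility alone does not give consistency of the resampled portfolio at every $\theta_0$.

**Example 5.5.** Let $n=2$, $\lambda=\frac12$ and $X=\{x\ge0:x_1+x_2=1\}$, and let $e_1,e_2$ be the unit vectors. Since $f(x,(e_i,I))=\frac12(|x|-x_i)$, the unique optimal portfolio for the parameter $(e_i,I)$ is $e_i$. Let the returns be i.i.d. $\mathcal N(e_1,I)$ and the $Z_s$ standard normal. The true portfolio is then $e_1$.

We use the following consequence of the law of the iterated logarithm [5]: for i.i.d. vectors $Y_s$ with mean $r$ and finite second moments,
$$S^{1/4}(\bar Y_S-r)\to0\quad\text{almost surely}.\tag{5.1}$$

Put $h(u):=\max\{0,1-2|u-1|\}$. Let $T_S(Y_1,\dots,Y_S)$ consist of the mean estimate
$$\bar Y_S+h\big(S^{1/4}\bar Y_{S,2}\big)(e_2-e_1)$$
and the sample covariance. This map is continuous. For fixed $r$, the argument of $h$ tends almost surely to $0$ if $r_2=0$, and to $\pm\infty$ otherwise. In both cases the second term eventually vanishes, so $T_S$ is admissible.

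On the data, use the consistent estimators $\hat\mu_S:=\bar R_S+S^{-1/4}e_2$ and the sample covariance $\hat\Sigma_S$. All hypotheses of [12, Theorem 5.6] now hold. The simulated sample has mean $\bar Y_S=\hat\mu_S+\hat\Sigma_S^{1/2}\bar Z_S$. For almost every outcome of the data, (5.1) shows that $\tilde{\mathbf P}$-almost surely $\bar Y_S\to e_1$ and
$$S^{1/4}\bar Y_{S,2}=S^{1/4}\bar R_{S,2}+1+\big(\hat\Sigma_S^{1/2}S^{1/4}\bar Z_S\big)_2\to1.$$
Its sample covariance tends to $I$, and $h(1)=1$, so $\tilde\theta_S(\hat\theta_S)\to(e_2,I)$. Theorem 3.5, applied at $(e_2,I)$, and bounded convergence yield
$$x_{re,S}(\hat\theta_S)\to e_2\ne e_1\quad\text{almost surely}.$$

**Remark 5.6.** The step of [12] that fails here is Step 1 in the proof of its Proposition 5.5, where a joint limit in the parameter and the sample size is replaced by an iterated limit. Assumption 5.2 supplies the missing uniformity. The need for uniformity in bootstrap arguments was already stressed by Bickel and Freedman [4].

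## 6 Summary

On a compact convex feasible set, consistency of the classical and robust portfolio estimators follows from comparing them with one true optimal portfolio and passing to a cluster point. Under Assumption 5.2, Jensen's inequality carries the result over to resampled portfolios. That assumption holds at every parameter for admissible L-estimates with the sample covariance, and outside a meagre set for any admissible inner estimator. Example 5.5 shows that the exceptional set cannot be dropped in general.

[^1]: The integral defining the resampled portfolio in [12] presupposes a measurable choice as well. One such choice is the minimizer of least norm. It is the pointwise limit, as $j\to\infty$, of the unique minimizers of $f(x,\theta)+|x|^2/j$ on $X$, and these are continuous in $\theta$ by the argument of Section 3.2.
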